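# On Quantile Treatment Effects, Rank Noise, and the Length of Honest Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Xu (2025) relax rank similarity to a one-way preservation of stochastic dominance, and rely on richer instruments to recover precision. This paper asks how much precision a sample of size $n$ can then deliver. We construct confidence intervals for quantile treatment effects that are valid in finite samples under their nonparametric condition. We compare them with all other uniformly valid intervals when the data come from a normal selection model with rank noise $s_n$ and propensity scores bounded away from zero and one. For the effect on the treated, the shortest attainable length is $n^{-(1+o(1))b_n/(1+2b_n)}$, where $b_n=\log(1/r_n)/\log\log n$ and $r_n$ is an explicit index of order $s_n$. The effect on the untreated, for which Han and Xu invoke the reverse condition, can also be learned. Its optimal length is $n^{-1/4+o(1)}$ without noise, and of order $(\log\log n)^{-1/2}$ with fixed positive noise. The lower bounds hold for any number of instrument values. They are attained with about $\log n/\log\log n$ well-spread values.

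## 1 Introduction

This paper studies the statistical price of relaxing *rank similarity* (RS). We first turn the semi-infinite linear program (SILP) of Han and Xu (2025) into confidence intervals that are *honest*, meaning that their coverage holds uniformly over the nonparametric model. We then derive the length of these intervals in a normal selection model. Finally, we show that in this model no honest interval does essentially better, however many values the instrument takes.

Under RS and standard regularity conditions, instrumental variables (IVs) identify quantile treatment effects (QTEs), and estimation is possible at the parametric rate; see Chernozhukov and Hansen (2005, 2006) and Vuong and Xu (2017). Marx (2020) derives sharp bounds under RS in the latent index model. Han and Xu (2025) weaken RS to their Condition $\mathrm S_1$, which holds when the untreated outcome is *rank noisier* (RN) than the treated one. They bound the QTE on the treated, and argue that the bounds can shrink to a point as the number $L$ of IV values grows. Their sampling theory concerns the estimated bounds at fixed $L$. It therefore leaves open how accurately the QTE itself can be learned, and whether a rich IV can make up for the loss of RS.

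We answer this question for a family of normal selection models that contains their Monte Carlo design. Normality describes the data at which lengths are compared, and the researcher does not assume it. Let $s_n$ be the standard deviation of the rank noise, so that RS is the case $s_n=0$. Suppose that propensity scores are bounded away from zero and one, and that the IV has between $\log n/\log\log n$ and $n^{o(1)}$ well-spread values. The optimal lengths are then as follows.

| Rank noise | QTE on the treated | QTE on the untreated |
|---|---|---|
| $s_n=0$ | $n^{-1/2+o(1)}$ | $n^{-1/4+o(1)}$ |
| $s_n=(\log n)^{-b}$, $b>0$ | $n^{-b/(1+2b)+o(1)}$ | between the orders $(\log n)^{-b-1}$ and $(\log n)^{-b}$ |
| fixed $s>0$ | $r^{(1+o(1))\log n/\log\log n}$ | order $(\log\log n)^{-1/2}$ |

Here $r^2=(\rho_1^2-\rho_0^2)/(2-\rho_1^2-\rho_0^2)$, where $\rho_d$ is the copula correlation between the potential outcome $Y_d$ and the selection unobservable.

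When RS happens to be true, assuming only $\mathrm S_1$ thus costs almost nothing for the treated. Noise of merely logarithmic size already lowers the exponent, and fixed noise rules out every polynomial rate. Adding IV values does not repair this. For the untreated, Han and Xu use the reverse condition $\mathrm S_0$. We find that $\mathrm S_1$ alone gives intervals that shrink to a point, although very slowly.

Our analysis belongs to the literature on extrapolating from compliers, e.g., Mogstad, Santos and Torgovitsky (2018). Identified sets that shrink with a design parameter are studied for panel data by Chernozhukov, Fernández-Val, Hahn and Newey (2013) and Davezies, D'Haultfœuille and Laage (2021). Evaluating an honest interval at a regular point of a large model follows Low (1997) and Armstrong and Kolesár (2018). Normal deconvolution with a known noise law has logarithmic rates (Carroll and Hall, 1988; Fan, 1991). Our second logarithm arises because the noise law must itself be learned from the compliers.

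Several of our tools come from elsewhere. Batenkov, Demanet and Mhaskar (2019) study the extrapolation of entire functions from noisy values. One-sided interpolation at quadrature nodes is classical (Karlin and Studden, 1966). Gauss quadrature is applied to normal mixtures by Wu and Verdú (2010), Wu and Yang (2020) and Ma, Wu and Yang (2024), and Kim (2014) uses Hermite perturbations for lower bounds. We add an extrapolation inequality with the sharp base $r$, uniform in the noise level (Lemma 4.1), and least favorable alternatives that satisfy RN exactly (Appendix B).

Section 2 sets out the model. Section 3 constructs the intervals, and Section 4 states the results on length. Appendix A proves coverage and the upper bounds, and Appendix B proves the lower bounds.

## 2 The Model and Restrictions on Counterfactual Distributions

### 2.1 Framework

There are no covariates. The potential outcomes $Y_0,Y_1$ are continuously distributed on an open interval $\mathcal Y$. The IV $Z$ takes values $z_1,\dots,z_L$, and each potential treatment $D_z\in\{0,1\}$ is a function of an unobserved type $\eta$. We observe $n$ independent draws of $(Y,D,Z)$, where $D=D_Z$, $Y=Y_D$ and $0<\Pr(D=1)<1$. For a fixed $\tau\in(0,1)$, the parameters of interest are
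$$QTE_\tau(d)=Q_{Y_1|D=d}(\tau)-Q_{Y_0|D=d}(\tau),\qquad d\in\{0,1\}.$$

**Assumption Z.** $Z\perp(Y_d,\eta)$ for $d\in\{0,1\}$.

Let $F_d=F_{Y|D=d}$, and let $\Delta_d(y)\in\mathbb R^{L-1}$ have coordinates
$$\Pr(Y\le y,D=d\mid Z=z_\ell)-\Pr(Y\le y,D=d\mid Z=z_L).$$
Collect these observable functions in $\xi=(\Delta_0,\Delta_1,F_0,F_1)$. The norm $\|\cdot\|$ is the supremum over coordinates and arguments. Let $\Lambda$ be the set of probability measures on the closure of $\mathcal Y$ in $[-\infty,\infty]$.

### 2.2 Key Conditions

Both conditions below are due to Han and Xu (2025). We write their signed mixtures of types as weight functions.

**Condition $\mathrm S_1$.** For every bounded measurable $w$ and constant $c$, if $E[w(\eta)1\{Y_1\le y\}]\le c$ for all $y$, then $E[w(\eta)1\{Y_0\le y\}]\le c$ for all $y$.

**Condition RN.** The ranks $U_d=F_{Y_d}(Y_d)$ satisfy $U_0=\psi(U_1,V)$, where $\psi$ is strictly increasing in $U_1$ and $V\perp(U_1,\eta)$.

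RN implies $\mathrm S_1$. Indeed, under RN, $\Pr(Y_0\le y_0\mid Y_1,\eta)$ is a nonincreasing function of $Y_1$, and hence almost surely a mixture of the indicators $1\{Y_1\le y\}$.

Let $\mathcal M$ be the class of structures satisfying Assumption Z and $\mathrm S_1$. Let $\mathcal M_{RN}\subset\mathcal M$ consist of those that also satisfy RN and have threshold selection, $D_z=1\{\eta\le t(z)\}$. Our intervals are valid over $\mathcal M$, whereas our lower bounds require validity only over $\mathcal M_{RN}$.

The next lemma is the dual form of the Han–Xu SILP, recorded for both treatment groups.

**Lemma 2.1.** *For any structure in $\mathcal M$ and any $y_0$, there exists $\lambda\in\Lambda$ such that*
$$\Delta_0(y_0)+\int\Delta_1\,d\lambda=0,\qquad F_{Y_0|D=d}(y_0)=\int F_{Y_1|D=d}\,d\lambda\quad(d=0,1).$$

*Proof.* See Appendix A.1. ∎

For $d=1$, the unknown distribution is on the left of the second equation. For $d=0$, it is under the integral, so that recovering it is a deconvolution problem.

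### 2.3 A Benchmark for Comparing Lengths

**Assumption G.** The variables $\eta,e_1,e_2$ are independent standard normal and independent of $Z$, and
$$Y_1=g_1(\eta+\sigma e_1),\qquad Y_0=g_0(\eta+\sigma e_1+se_2),\qquad D=1\{\eta\le t(Z)\},$$
with $|t(Z)|\le A$ and $0\le s\le\bar s$. The constants $\sigma,A,\bar s>0$ are fixed. So are $g_0,g_1$, which are $C^1$ bijections from $\mathbb R$ to $\mathcal Y$ with positive derivative. The noise $s=s_n$, the number $L$, the thresholds $t_\ell=t(z_\ell)$ and the law of $Z$ may vary with $n$.

This structure belongs to $\mathcal M_{RN}$. Put $\sigma_0^2=\sigma^2+s^2$, $\rho_1^2=1/(1+\sigma^2)$ and $\rho_0^2=1/(1+\sigma_0^2)$. Define the *noise index* $r=r_n\ge0$ by
$$r^2=\frac{\rho_1^2-\rho_0^2}{2-\rho_1^2-\rho_0^2}=\frac{s^2}{2\sigma^2(1+\sigma^2)+s^2(1+2\sigma^2)}.\tag{2.1}$$
It is of the same order as $s$ and is bounded away from one.

**Example 1.** The Monte Carlo design of Han and Xu (2025, Section 3.3) satisfies Assumption G with $\rho_1^2=0.64/2$ and $\rho_0^2=0.64/3$. Hence $r^2=4/55$.

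## 3 Systematic Calculation of Confidence Bounds

### 3.1 A Relaxed Program

For $\varepsilon\ge0$, let
$$\Lambda_\varepsilon(y_0;\xi)=\Big\{\lambda\in\Lambda:\Big\|\Delta_0(y_0)+\int\Delta_1\,d\lambda\Big\|\le\varepsilon\Big\}.$$
Let $\mathcal F_\varepsilon(d;\xi)$ be the set of pairs $(G_0,G_1)$ of distribution functions on $\mathcal Y$ such that $\|G_d-F_d\|\le\varepsilon$ and, for each $y_0$,
$$G_0(y_0)=\int G_1\,d\lambda\quad\text{for some }\lambda\in\Lambda_\varepsilon(y_0;\xi).$$
By Lemma 2.1, the true pair $(F_{Y_0|D=d},F_{Y_1|D=d})$ lies in $\mathcal F_0(d;\xi)$. By the triangle inequality,
$$\mathcal F_\varepsilon(d;\xi)\subseteq\mathcal F_{\varepsilon+2\|\xi-\xi'\|}(d;\xi').\tag{3.1}$$

### 3.2 Estimation and Coverage

Let $\hat\xi$ be the sample analog of $\xi$. Let $\underline n$ be the smallest of the sample sizes of the $L+2$ groups $\{Z=z_\ell\}$ and $\{D=d\}$. Fix $\alpha\in(0,1/2)$ and set
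$$\hat\varepsilon=4\sqrt{\frac{\log\{(4L+4)/\alpha\}}{2\underline n}}.$$
Define $CI_n(d)$ as the smallest closed interval containing
$$\{G_1^{-1}(\tau)-G_0^{-1}(\tau):(G_0,G_1)\in\mathcal F_{\hat\varepsilon}(d;\hat\xi)\},$$
with $CI_n(d)=\mathbb R$ if $\underline n=0$.

**Theorem 3.1.** *For every $n$, every $L$ and every structure in $\mathcal M$,*
$$\Pr\{QTE_\tau(d)\in CI_n(d)\text{ for }d=0,1\}\ge1-\alpha.$$

*Proof.* See Appendix A.2. ∎

**Remark 3.1.** For $d=1$, finite-dimensional LP duality bounds $G_0(y_0)$ above by
$$\hat\varepsilon+\inf_\gamma\big\{\gamma_0-\gamma_1'\hat\Delta_0(y_0)+\hat\varepsilon\|\gamma_1\|_1:\ \hat F_1\le\gamma_0+\gamma_1'\hat\Delta_1\big\},$$
and similarly from below. This is the empirical SILP of Han and Xu, with an $\ell_1$ penalty replacing their norm constraint. The proof of Theorem 4.1(i) is pointwise in $y_0$, so it also covers the interval obtained by inverting these bounds.

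## 4 Asymptotic Properties

Call a sequence of intervals $I_n$ *honest for* $QTE_\tau(d)$ if
$$\liminf_{n\to\infty}\ \inf_{\mathcal M_{RN}}\Pr\{QTE_\tau(d)\in I_n\}\ge1-\alpha.$$
Write $|I_n|$ for the length. Only our upper bounds use the following assumption on IV variation.

**Assumption V.** $\log n/\log\log n\le L=n^{o(1)}$. For a fixed $c_0>0$, all gaps $t_{\ell+1}-t_\ell$ and all probabilities $\Pr(Z=z_\ell)$ are at least $c_0/L$.

### 4.1 Effects on the Treated

Define
$$b_n=\frac{\log(1/r_n)}{\log\log n},\qquad \delta_n=n^{-b_n/(1+2b_n)},$$
with $\delta_n=n^{-1/2}$ when $r_n=0$.

**Theorem 4.1.** *Suppose Assumption G holds, and fix $\kappa\in(0,1)$.*

*(i) Under Assumption V, $\Pr\{|CI_n(1)|\le\delta_n^{1-\kappa}\}\to1$.*

*(ii) If $I_n$ is honest for $QTE_\tau(1)$, then $\liminf_n\Pr\{|I_n|\ge\delta_n^{1+\kappa}\}\ge1-2\alpha$.*

*Proof.* See Appendices A.5 and B.2. ∎

The interval $CI_n(1)$ uses no knowledge of $\sigma$ or $s_n$, so it adapts to the noise level.

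To explain the rate, normalize $g_0,g_1$ to the identity. Write $\phi_a$ for the $N(0,a^2)$ density, and $\phi,\Phi$ for the standard normal density and distribution function. Under Assumption G, Lemma 2.1 holds with $\lambda^0=N(y_0,s^2)$. A candidate $\lambda$ misstates $\Pr(Y_0\le y_0\mid\eta=t)$ by
$$m(t)=\int\Phi\Big(\frac{y-t}{\sigma}\Big)\,d(\lambda-\lambda^0)(y),\tag{4.1}$$
which extends to an entire function. The compliers force $m$ to be small on a bounded set. The next lemma carries this information to all types.

**Lemma 4.1.** *Fix $B>0$ and $\theta\in(0,1)$. There is a constant $C$ such that, for all $s\in[0,\bar s]$, $|y_0|\le B$, $\lambda\in\Lambda$ and integers $p\ge1$,*
$$\int|m|\phi\ \le\ Cp\,(r^2/\theta)^p+(Cp)^p\sup_{\zeta\in\mathbb C,\,|\zeta-y_0|\le2}|m(\zeta)|.$$

*Proof.* See Appendix A.4. ∎

The first term is the ambiguity that remains once $2p$ weighted moments of $\lambda$ are known. The second is the cost of estimating them. They balance when $2p$ is close to
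$$k_n=\frac{\log n}{\log\log n+2\log(1/r_n)}.$$
This number satisfies
$$r_n^{k_n}=\delta_n\quad(\text{if }r_n>0),\qquad(\log n)^{k_n/2}=\sqrt n\,\delta_n.\tag{4.2}$$

### 4.2 Effects on the Untreated

**Theorem 4.2.** *Suppose Assumption G holds, and let $I_n$ be honest for $QTE_\tau(0)$. There are constants $c,C>0$, not depending on $I_n$, with the following properties.*

*(i) If $s_n=s>0$ is fixed, then*
$$\liminf_n\Pr\{|I_n|\ge c(\log\log n)^{-1/2}\}\ge1-2\alpha,$$
*and under Assumption V, $\Pr\{|CI_n(0)|\le C(\log\log n)^{-1/2}\}\to1$.*

*(ii) If $s_n\to0$, with $s_n=0$ allowed, then*
$$\liminf_n\Pr\{|I_n|\ge c(s_n+n^{-1/4})/\log n\}\ge1-2\alpha,$$
*and under Assumption V, $\Pr\{|CI_n(0)|\le Cs_n+n^{-1/4+\kappa}\}\to1$ for every $\kappa>0$.*

*Proof.* See Appendices A.6 and B.3. ∎

The iterated logarithm has the following source. The compliers cannot reveal oscillations of the noise kernel at frequency $N\approx\log n$, because their outcome densities are smooth. The treated-outcome density of the never-takers is unobserved, and may oscillate at that same frequency. The two oscillations interact, with an effect on the observed distribution that is only polynomially small in $N$. This is enough to cancel the effect of a second perturbation of the density, at a frequency of order $\sqrt{\log N}$. The second perturbation moves the quantile by an amount of order $1/\sqrt{\log N}$.

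**Remark 4.1.** The lower bounds use the IV only through its independence and the restriction $|t(Z)|\le A$. They therefore also hold for continuous IVs and for any number of IVs.

**Remark 4.2.** The length results are specific to Assumption G. They involve $\log\log n$, and should not be read as numerical approximations at ordinary sample sizes. The two bounds in Theorem 4.2(ii) agree only up to a factor $n^{o(1)}$. Smoothness restrictions on the counterfactual distributions, which Han and Xu's conditions do not impose, could change the rates.

## Appendix A. Proofs

### A.1 Proof of Lemma 2.1

Let $c_d(y)=E[(1,D_{z_1},\dots,D_{z_L})'1\{Y_d\le y\}]$. The curve $c_1$ is continuous on the closure of $\mathcal Y$, so its convex hull is compact. If $c_0(y_0)$ were outside this hull, a separating hyperplane would give a weight $w$ violating $\mathrm S_1$. Hence $c_0(y_0)=\int c_1\,d\lambda$ for some $\lambda\in\Lambda$.

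By Assumption Z, the coordinates of $\Delta_1(y)$ and $-\Delta_0(y)$ are $E[(D_{z_\ell}-D_{z_L})1\{Y_d\le y\}]$ with $d=1$ and $d=0$, respectively. Also, $F_{Y_j|D=d}$ is the same linear function of $c_j$ for $j=0,1$. Both claims follow. ∎

### A.2 Proof of Theorem 3.1

An empirical distribution function from $k$ observations has uniform error exceeding $x$ with probability at most $2e^{-2kx^2}$ (Massart, 1990). Apply this, conditionally on group membership, to $F_0$, $F_1$ and the $2L$ functions $\Pr(Y\le\cdot\,,D=d\mid Z=z_\ell)$. For the latter, replace $Y$ by $+\infty$ when $D\ne d$.

With probability at least $1-\alpha$, all $2L+2$ errors are at most $\hat\varepsilon/4$. Then $\|\hat\xi-\xi\|\le\hat\varepsilon/2$, and (3.1) places the true pairs in $\mathcal F_{\hat\varepsilon}(d;\hat\xi)$. ∎

### A.3 Preliminaries

From now on Assumption G holds and $n$ is large. Positive constants $c,C$ may change from line to line, and depend only on quantities held fixed.

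Our construction commutes with increasing transformations of each potential outcome, and the $g_d$ are bi-Lipschitz on compact sets. We may therefore take them to be the identity.

Since $\{\eta<-A\}\subseteq\{D=1\}$ and $\{\eta>A\}\subseteq\{D=0\}$, the density of $Y_j$ given $D=d$ is bounded below on compact sets. It is also at most $C$ times the marginal density of $Y_j$. Thus the relevant quantiles stay in a fixed compact set. A small uniform error $x$ in a distribution function, on a neighborhood of that set, changes the quantile by at most $Cx$.

Under Assumption V, $\underline n\ge cn/L$ with probability tending to one. The argument of Appendix A.2 at level $1/n$, together with (3.1), then shows that with probability tending to one,
$$\mathcal F_{\hat\varepsilon}(d;\hat\xi)\subseteq\mathcal F_{\varepsilon_n}(d;\xi),\qquad\varepsilon_n=C\sqrt{L\log n/n}=n^{-1/2+o(1)}.\tag{A.1}$$
For the upper bounds, it therefore suffices to study the nonrandom set on the right. We will use
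$$\Big|\int F_{Y_1|D=d}\,d(\lambda-\lambda^0)\Big|=|E[m(\eta)\mid D=d]|\le C\int|m|\phi.\tag{A.2}$$

For bounded measurable $h$, define
$$J_h(t)=E[h(Y_1)1\{\eta>t\}]=\int_t^\infty(h*\phi_\sigma)\,\phi .$$

**Lemma A.1.** *Let $P$ be the polynomial of degree less than $N$ that interpolates $J_h$ at $N$ distinct points of $[-A,A]$. For $1\le B\le\sqrt N$ and complex $|\zeta|\le B$,*
$$|J_h(\zeta)-P(\zeta)|\le\|h\|\,(CB/\sqrt N)^N.$$

*Proof.* We have $|h*\phi_\sigma(\zeta)|\le\|h\|e^{(\operatorname{Im}\zeta)^2/2\sigma^2}$. Thus $J_h$ is entire, and $|J_h(\zeta)|\le C\|h\|e^{C|\zeta|^2}$. Cauchy's estimate on circles of radius $\sqrt N$ gives $|J_h^{(N)}|/N!\le\|h\|(C/\sqrt N)^N$ on the disc of radius $A+\sqrt N$. By the Hermite–Genocchi formula, the interpolation error is at most this quantity times $(A+B)^N$. ∎

**Lemma A.2.** *Suppose Assumption V holds, and let $N=\lceil\log n/\log\log n\rceil$. Uniformly over $y_0\in\mathbb R$, $\lambda\in\Lambda_{\varepsilon_n}(y_0;\xi)$ and $1\le B\le\sqrt N/3$,*
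$$\sup_{|\zeta|\le B}\big(|m(\zeta)|+|m'(\zeta)|\big)\le B^Nn^{-1/2+o(1)}.$$

*Proof.* We have $m=h*\phi_\sigma$ with $h(y)=(\lambda-\lambda^0)([y,\infty])$, and $\|h\|\le1$. The $\ell$th coordinate of $\Delta_0(y_0)+\int\Delta_1d\lambda$ is $J_h(t_L)-J_h(t_\ell)$. These differences are therefore at most $\varepsilon_n$ in modulus.

Select $N$ thresholds with gaps at least $c_0/(2N)$. For $|\zeta|\le3B$, the moduli of their Lagrange basis polynomials sum to at most
$$\frac{\{4N(A+3B)/c_0\}^{N-1}}{(N-1)!}\le(CB)^N.$$
By Lemma A.1, $|J_h(\zeta)-J_h(t_L)|\le(CB)^N(\varepsilon_n+N^{-N/2})$ on this disc. On the same disc, $m=-J_h'/\phi$ and $|1/\phi|\le C^N$. Apply Cauchy's estimate, and note that $C^N=n^{o(1)}$ and $N^{-N/2}=n^{-1/2+o(1)}$. ∎

### A.4 Proof of Lemma 4.1

We assume $s>0$. The constants do not depend on $s$, so the case $s=0$ follows by letting $s\downarrow0$.

*Step 1: the quadrature remainder.* Let $He_p$ be the monic Hermite polynomial for the weight $\phi$, so that $\int He_p^2\phi=p!$. Its zeros $x_1,\dots,x_p$ are symmetric about zero and lie in $(-2\sqrt p,2\sqrt p)$. Let $H_z$ be the polynomial of degree less than $2p$ that interpolates $x\mapsto e^{zx}$ at these nodes, each counted twice. Let $v(z)$ be the divided difference of $x\mapsto e^{zx}$ at the same $2p$ nodes.

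As a function of $z\ge0$, the divided difference of $e^{zx}$ at points $a_1,\dots,a_j$ is the convolution of the functions $e^{a_iz}1\{z\ge0\}$. Indeed, both have Laplace transform $\prod_i(\zeta-a_i)^{-1}$. Convolution preserves log-concavity, so $v$ is positive and log-concave on $(0,\infty)$. Moreover,
$$e^{zx}-H_z(x)=He_p(x)^2\int_0^ze^{ux}v(z-u)\,du\ \ge0\qquad(z\ge0).\tag{A.3}$$
Negative $z$ is covered by the reflection $(z,x)\mapsto(-z,-x)$.

Let $R(z)=\int(e^{zx}-H_z(x))\phi(x)dx$, which is even and nonnegative. By exactness of Gauss quadrature, $R(z)=e^{z^2/2}-\sum_iw_ie^{zx_i}$, where the $w_i$ are the Gauss weights.

Both $R'-zR=\sum_iw_i(z-x_i)e^{zx_i}$ and $p!\,v$ are annihilated by the operator $He_p(d/dz)^2$, which has order $2p$. As $z\downarrow0$, $v(z)\sim z^{2p-1}/(2p-1)!$, and (A.3) gives $R(z)\sim p!\,z^{2p}/(2p)!$. The two functions thus share their first $2p$ Taylor coefficients, and so are equal. Hence
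$$R(z)=p!\int_0^ze^{(z^2-u^2)/2}v(u)\,du.$$
For $\beta\in(0,1)$, set $I(\beta)=p!\int_0^\infty v(z)e^{-z^2/2\beta}dz$. Fubini's theorem gives
$$\int_0^\infty R(z)e^{-z^2/2\beta}dz\le\sqrt{\frac{\pi\beta}{2(1-\beta)}}\;I(\beta).\tag{A.4}$$

*Step 2: a bound on $I(\beta)$.* Put $u=\sqrt{p(2-\beta)/\beta}$ and $x=u+p/u>2\sqrt p$. By symmetry of the zeros, $|He_p(\zeta)|\ge He_p(x)$ on the circle $|\zeta|=x$. Therefore, for $z\ge0$,
$$v(z)=\frac1{2\pi i}\oint_{|\zeta|=x}\frac{e^{z\zeta}}{He_p(\zeta)^2}\,d\zeta\le\frac{xe^{zx}}{He_p(x)^2}.$$

For $j\in[0,p]$, let $u(j)$ be the larger root of $w^2-xw+j=0$. It decreases from $x$ to $u$. The recurrence $He_{j+1}=xHe_j-jHe_{j-1}$ gives $He_{j+1}(x)/He_j(x)\ge u(j)$ by induction. Integrating by parts, with $j=u(j)(x-u(j))$, we obtain
$$\log He_p(x)\ge\int_0^p\log u(j)\,dj=p\log u+\frac{p^2}{2u^2}.$$
Since $\beta x^2/2-p^2/u^2=p$ and $x\sqrt\beta\le2\sqrt p$, Stirling's formula yields
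$$I(\beta)\le p!\,x\sqrt{2\pi\beta}\;e^pu^{-2p}\le Cp\Big(\frac{\beta}{2-\beta}\Big)^p.\tag{A.5}$$

*Step 3: a decomposition of $m'$.* Change variables to
$$x=\frac{\sigma_0(y-y_0)}{\sigma s},\qquad z=\frac{s(t-y_0)}{\sigma\sigma_0},$$
and put $\beta_0=s^2/\sigma_0^2$, which is bounded away from one. Let $\nu$ be the image in $x$ of the measure $(\sigma_0/\sigma)e^{-(y-y_0)^2/2\sigma^2}\lambda(dy)$ on $\mathbb R$. The corresponding image $\nu^0$ of $\lambda^0$ is standard normal. Since $-m'=(\lambda-\lambda^0)*\phi_\sigma$, we have $-m'(t)\,dt=M(z)\,\mu(dz)$, where
$$M(z)=\int e^{zx}d(\nu-\nu^0),\qquad\mu(dz)=\frac{\sigma}{s\sqrt{2\pi}}e^{-z^2/2\beta_0}dz.$$
Write $M=S-R+T$, with
$$S(z)=\int(e^{zx}-H_z)\,d\nu\ge0,\qquad T(z)=\int H_z\,d(\nu-\nu^0).$$

Let $\bar m$ be the supremum in the statement of the lemma. By Cauchy's estimate, $|M|\le C\bar m$ on the complex disc $|z|\le s/(\sigma\sigma_0)$. For $j<2p$, the $j$th moment of $\nu-\nu^0$ is therefore at most $C\bar m(Cp/s)^j$ in modulus. A bound of the same form holds for the integral of any product of $j$ factors $x-x_i$.

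In the Newton form of $H_z$, the coefficient of such a product is at most $|z|^je^{2\sqrt p|z|}/j!$ in modulus. Using $p^j\le p^pp^{j/2}$ and summing over $j$, we get $|T(z)|\le C\bar m\,p^pe^{C\sqrt p|z|/s}$. Thus
$$\iota:=\int|T|\,d\mu\le(Cp)^p\,\bar m.\tag{A.6}$$

*Step 4: using positivity.* Since $\int M\,d\mu=\lambda(\mathbb R)-1\le0$, (A.4) gives
$$\int S\,d\mu\le\int R\,d\mu+\iota\le CI(\beta_0)+\iota.$$
By (A.3), for $z>0$,
$$\frac{S(\pm z)}{v(z)}=\int_0^z\Big[\int He_p(x)^2e^{\pm ux}d\nu\Big]\frac{v(z-u)}{v(z)}\,du.$$
This ratio is nondecreasing in $z$, because $v$ is log-concave.

Let $\beta=\beta_0/(1+\theta\sigma^2)$ and
$$\chi(z)=e^{-\theta(t-y_0)^2/2}=e^{-z^2(1/\beta-1/\beta_0)/2},$$
which decreases in $|z|$. A nondecreasing and a nonincreasing function have nonpositive covariance. Apply this on each half-line, under the probability measure proportional to $v(|z|)\mu(dz)$. We obtain
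$$\int S\chi\,d\mu\le\frac{I(\beta)}{I(\beta_0)}\int S\,d\mu\le CI(\beta)+\iota.$$
By (A.4), also $\int R\chi\,d\mu\le CI(\beta)$. Hence
$$\int|m'(t)|e^{-\theta(t-y_0)^2/2}dt\le CI(\beta)+2\iota.$$

Finally, $\Pr(|\eta-y_0|\ge a)\le Ce^{-\theta a^2/2}$ for all $a\ge0$. Integrating $m'$ from $y_0$ therefore gives
$$\int|m|\phi\le\bar m+CI(\beta)+C\iota.$$
By (2.1), $r^2=\beta_0/(2+2\sigma^2-\beta_0)$, so $\beta/(2-\beta)\le r^2/\theta$. The lemma follows from (A.5) and (A.6). ∎

### A.5 Proof of Theorem 4.1(i)

Take $(G_0,G_1)\in\mathcal F_{\varepsilon_n}(1;\xi)$. By (A.2) and Lemmas 4.1 and A.2, uniformly for $y_0$ in a compact set,
$$|G_0(y_0)-F_{Y_0|D=1}(y_0)|\le\varepsilon_n+Cp(r^2/\theta)^p+(Cp)^pn^{-1/2+o(1)}.$$
Choose $p=\lfloor(1-\kappa)k_n/2\rfloor+1$, so that $p=o(\log n)$. By (4.2),
$$r^{2p}\le\delta_n^{1-\kappa},\qquad(Cp)^p\le n^{o(1)}(\sqrt n\,\delta_n)^{1-\kappa}.$$
Since $\delta_n\ge n^{-1/2}$, the first and third terms are $o(\delta_n^{1-\kappa})$.

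Since $r$ is bounded away from one, we can fix $\theta$ so close to one that the second term is at most $Cr^{2p(1-\kappa)}\le C\delta_n^{(1-\kappa)^2}$. Also $\|G_1-F_1\|\le\varepsilon_n$. By (A.1), $|CI_n(1)|\le C\delta_n^{(1-\kappa)^2}$ with probability tending to one. This suffices, because $\delta_n\to0$ and $\kappa$ is arbitrary. ∎

### A.6 Proof of the Upper Bounds in Theorem 4.2

Take $(G_0,G_1)\in\mathcal F_{\varepsilon_n}(0;\xi)$, and write $F=F_{Y_1|D=0}$. For each $y_0$, there is $\lambda\in\Lambda_{\varepsilon_n}(y_0;\xi)$ with
$$\Big|\int G_1\,d\lambda-\int F\,d\lambda^0\Big|\le\varepsilon_n.\tag{A.7}$$
It suffices to bound $G_1-F$ on compact sets.

*Part (i).* We use Selberg's functions (Vaaler, 1985). For a bounded interval $I$ and $T>0$, there are continuous integrable $f_-\le1_I\le f_+$ with $\int|f_\pm-1_I|=2\pi/T$, whose Fourier transforms vanish outside $[-T,T]$. Consequently, if $\nu,\nu^0$ are finite measures and $\nu^0$ has density at most $C$, then
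$$|(\nu-\nu^0)(I)|\le\frac{2\pi C}{T}+(T|I|+2)\sup_{|\omega|\le T}\Big|\int e^{i\omega y}d(\nu-\nu^0)\Big|.\tag{A.8}$$

Let $N$ be as in Lemma A.2, and put $X=(\sigma/2)\sqrt{\log N}$. First take $\nu(dy)=\phi_\sigma(y)\lambda(dy)$ and $\nu^0(dy)=\phi_\sigma(y)\lambda^0(dy)$. The Fourier transform of $\nu-\nu^0$ is $-e^{-\sigma^2\omega^2/2}m'(i\sigma^2\omega)$. By Lemma A.2, its modulus is at most $n^{-1/4+o(1)}$ for $|\omega|\le N^{1/4}$. So (A.8) gives $|(\nu-\nu^0)(I)|\le CN^{-1/4}$ for intervals $I\subseteq[-X,X]$.

On such an interval, $1/\phi_\sigma\le CN^{1/8}$, and each upper level set of $1/\phi_\sigma$ consists of at most two intervals. Hence $|(\lambda-\lambda^0)(I)|\le CN^{-1/8}$.

Now let $|y_0|\le X/2$. Then $\lambda^0$, and hence $\lambda$, puts mass at most $CN^{-c}$ outside $[-X,X]$. Thus $|(\lambda-\lambda^0)(I)|\le CN^{-c}$ for every interval $I$ of the extended line. Since $G_1$ is monotone with values in $[0,1]$, (A.7) implies
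$$|G_1*\phi_s-F*\phi_s|\le CN^{-c}\quad\text{on }[-X/2,X/2].$$

The distribution $F*\phi_s=F_0$ has mass at most $CN^{-c}$ outside this interval, and therefore so does $G_1*\phi_s$. Integrating by parts inside the interval, and dividing by the characteristic function of $\phi_s$, we find a fixed $c_1>0$ such that
$$\Big|\int e^{i\omega y}d(G_1-F)\Big|\le C(1+|\omega|X)\,e^{s^2\omega^2/2}N^{-c_1}.$$
Apply (A.8) to $G_1$ and $F$ with $T=\sqrt{c_1\log N}/s$. Their masses differ by at most $C/T$ on every interval in $[-X,X]$. Taking the whole interval also bounds the mass of $G_1$ outside it by $C/T$. Hence $\|G_1-F\|\le C/T\le C(\log\log n)^{-1/2}$.

*Part (ii).* Let $\Gamma=G_1-F$ and $\bar v=s^2+n^{-1/2+\kappa}$. For $y_0$ in a compact set, the measure in (A.7) satisfies
$$\Big|\int\Gamma\,d\lambda\Big|\le C\bar v,\qquad\int\min\{(y-y_0)^2,1\}\,d\lambda\le C\bar v.\tag{A.9}$$
The first bound follows from (A.2), (A.7), Lemma A.2 and Lemma 4.1 with $p=1$. The second follows from Lemma A.2 and the identity
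$$\int\big(1-e^{-(y-y_0)^2/2\sigma^2}\big)d\lambda=1-\sigma/\sigma_0+\sigma\sqrt{2\pi}\,m'(y_0).$$

Fix $y_1$ in a compact set, with $\Gamma(y_1)\neq0$. Choose $y_*$ at which $|\Gamma(y)|-|y-y_1|$ is at least half its supremum, and put $a=|\Gamma(y_*)|\le1$. Then
$$|y_*-y_1|\le a,\qquad|\Gamma(y_1)|\le2a,\qquad|\Gamma(y)|\le3a+|y-y_*|\quad\text{for all }y.$$

Because $G_1$ is nondecreasing and $F$ is Lipschitz, there is an interval of length $ca$, with endpoint $y_*$, on which $\Gamma$ keeps its sign and $|\Gamma|\ge a/2$. Let $y_0$ be its midpoint. Outside this interval, $a/2+|\Gamma(y)|\le C\min\{|y-y_0|,1\}$. So, for one choice of sign and all $y$,
$$\pm\Gamma(y)\ge\frac a2-\frac Ca\min\{(y-y_0)^2,1\}.$$
Integrating against $\lambda$ and using (A.9) gives $a^2\le C\bar v$. Thus $|\Gamma(y_1)|\le C(s+n^{-1/4+\kappa/2})$. For small $\kappa$ this tends to zero, and the claim follows. ∎

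## Appendix B. Least Favorable Structures

### B.1 A Common Construction

Suppose a structure in $\mathcal M_{RN}$ has a QTE at distance at least $x_n$ from the benchmark value. Suppose also that its law of $(Y,D,Z)$ is within $o(1/n)$ of the benchmark law, in total variation or in $\chi^2$ or Kullback–Leibler divergence. Then the total variation distance between the two sample laws tends to zero. An honest interval therefore contains both values with benchmark probability at least $1-2\alpha-o(1)$, and on that event its length is at least $x_n$.

We keep the law of $(\eta,Z)$ and the selection rule, and use two modifications.

**(a) The never-takers.** Let $f(y)=\int_A^\infty\phi_\sigma(y-t)\phi(t)dt$. Given $g$ with $\int g=0$ and $|g|\le f/2$, let $Y_1$ have density proportional to $f+g$ for every type $\eta>A$. The observed law of the treated is unchanged.

**(b) The noise.** Draw $Y_0$, given $Y_1=y$ and independently of $(\eta,Z)$, from
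$$K(y_0|y)=\Phi\big((y_0-y)/s\big)+\Psi(y_0,y).$$
Here $\Psi$ is smooth, has compact support in $y_0$ for each $y$, and satisfies
$$|\partial_{y_0}\Psi|+|\partial_y\Psi|\le\tfrac12\phi_s(y_0-y).\tag{B.1}$$
Then $K$ is a continuous, strictly increasing distribution function in $y_0$, and it is strictly decreasing in $y$. With $V$ an independent uniform variable, $Y_0=K^{-1}(V|Y_1)$ is strictly increasing in $Y_1$. The resulting structure therefore belongs to $\mathcal M_{RN}$.

### B.2 Proof of Theorem 4.1(ii)

By passing to subsequences, we may assume that either $b_n\to\infty$ or $b_n$ is bounded.

In the first case, $\delta_n=n^{-1/2+o(1)}$. Shift $Y_1$ by $n^{-1/2}/\log n$. This preserves RN, has Kullback–Leibler divergence $o(1/n)$, and moves the QTE by more than $\delta_n^{1+\kappa}$.

In the second case, $s\ge(\log n)^{-C}$ and $k_n$ is of order $\log n/\log\log n$. Choose an even integer $N\sim(1+\kappa/2)k_n$. We use only modification (b).

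*Step 1: Hermite perturbations.* Let $q=Q_{Y_0|D=1}(\tau)$ and fix $\theta\in(0,1)$. Put $\tilde s=\theta s$ and $\tilde\sigma^2=\sigma^2+\tilde s^2$. Let $\tilde r\in[\theta r,r]$ be the index (2.1) at $\tilde s$. With
$$x=\frac{\tilde\sigma(y-q)}{\sigma\tilde s},\qquad z=\frac{\tilde s(t-q)}{\sigma\tilde\sigma},$$
define
$$h_j(y)=2^{j/2}He_j(\sqrt2x)\,e^{-x^2/2}\,e^{-(y-q)^2/2\tilde s^2}.$$

We use $He_j'=jHe_{j-1}$ and the inequality $|He_j(u)|\le\sqrt{j!}\,e^{u^2/4}$ (Indritz, 1961). Since $\theta<1$, they give, for all $y$ and $|y_0-q|\le2s$,
$$|h_j(y)|/s+|h_j'(y)|\le C\sqrt{j+1}\;2^{j/2}\sqrt{j!}\;\phi_s(y_0-y).\tag{B.2}$$

The identity $\int e^{au}He_j(u)\phi(u)du=a^je^{a^2/2}$ gives
$$h_j*\phi_\sigma(t)=\frac{\tilde s}{\sqrt2\,\tilde\sigma}\,z^j\,e^{z^2/4-(t-q)^2/2\sigma^2}.$$
After multiplication by $\phi(t)$, the coefficient of $z^2$ in the exponent is $-1/(4\tilde r^2)$, by (2.1). Completing the square,
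$$(h_j*\phi_\sigma)(t)\,\phi(t)\,dt=c_*z^j\phi(u)\,du,\qquad u=u_0+\frac{z}{\sqrt2\,\tilde r}.\tag{B.3}$$
Here $c_*$ is of order $s$ and does not depend on $j$. The constant $u_0$ is bounded, and so is $u$ for $|t|\le A$.

*Step 2: choosing a combination.* Let $P(u)=u^N-u^{N+1}/u_*$, where $u_*\ge1$ is determined by $\int_0^\infty P\phi=0$. Expand $P=\sum_ja_jz^j$. The binomial theorem and the inequality $j!/k!\le(e/k)^{k-j}$, for $j\le k\in\{N,N+1\}$, give
$$\sum_j|a_j|2^{j/2}\sqrt{j!}\le\tilde r^{-N-1}\sqrt{N!}\;e^{C\sqrt N}.$$

Set $h=W^{-1}\sum_ja_jh_j$, where $W=\tilde r^{-N-1}\sqrt{N!}\,e^{C'\sqrt N}$. Let $\chi$ be a smooth cutoff, equal to one on $[-1,1]$ and supported in $[-2,2]$. For $C'$ large enough, (B.2) shows that
$$\Psi(y_0,y)=\chi\big((y_0-q)/s\big)h(y)$$
satisfies (B.1).

We have $\int P\phi=(N-1)!!\ge\sqrt{(N-1)!}$ and $\int_u^\infty P\phi=-\int_0^uP\phi$. Therefore (B.3) yields
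$$E[h(Y_1)]\ge(\theta r)^{N+2}e^{-C\sqrt N},\qquad\sup_{|t|\le A}|J_h(t)|\le(Cr/\sqrt N)^N.\tag{B.4}$$

*Step 3: comparing the structures.* The modification adds $\chi((y_0-q)/s)J_h(t(Z))$ to $\Pr(Y\le y_0,D=0\mid Z)$. The corresponding benchmark density is bounded below on the support of this change. So the $\chi^2$ divergence is at most
$$Cs^{-1}(Cr/\sqrt N)^{2N}=n^{-1-\kappa/2+o(1)}=o(1/n).$$

On $[q-s,q+s]$, the function $F_{Y_0|D=1}$ increases by
$$\frac{E[h(Y_1)]-E[J_h(t(Z))]}{\Pr(D=1)}.$$
By (B.4), the second expectation is negligible relative to the first. The benchmark density is bounded, so the $\tau$-quantile falls by at least $c(\theta r)^{N+2}e^{-C\sqrt N}$. For $\theta$ close enough to one, this exceeds $r^{(1+\kappa)k_n}=\delta_n^{1+\kappa}$. The quantile of $Y_1$ is unchanged. ∎

### B.3 Proof of the Lower Bounds in Theorem 4.2

Measure both outcomes from $Q_{Y_1|D=0}(\tau)$, so that this quantile is zero. This bounded translation does not affect Lemma A.1. With $a=\sigma/2$, we have $f\ge c\phi_a$.

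For a noise level $s>0$, put $a_1^2=a^2+s^2$, $a_2=as/a_1$ and $\varrho=a^2/a_1^2<1$. Then
$$\phi_a(y)\phi_s(y_0-y)=\phi_{a_1}(y_0)\phi_{a_2}(y-\varrho y_0),\tag{B.5}$$
and consequently
$$\{\phi_a\sin(\omega\,\cdot)\}*\phi_s(y_0)=e^{-a_2^2\omega^2/2}\phi_{a_1}(y_0)\sin(\varrho\omega y_0).\tag{B.6}$$
Integration by parts shows that, as $\omega\to\infty$,
$$\int_{-\infty}^0\phi_a(y)\sin(\omega y)\,dy=-\frac{\phi_a(0)+o(1)}{\omega}.\tag{B.7}$$

*Part (ii).* First increase $s^2$ by $n^{-1/2}/\log n$. This has Kullback–Leibler divergence $o(1/n)$, and changes the QTE by $O(n^{-1/2})$.

At the new noise level, apply modification (a) with $g=c\phi_a\sin(\omega\,\cdot)$ and $\omega=2\sqrt{\log n}/a_2$. By (B.6), the observed law moves by $O(n^{-2})$ in total variation. The two steps together thus change the sample law by $o(1)$.

The new density is bounded. So by (B.7), $Q_{Y_1|D=0}(\tau)$ moves by at least
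$$c/\omega\ge c(s_n+n^{-1/4})/\log n.$$
This dominates the change in the observed quantile.

*Part (i), Step 1: the density.* Let $N=\lceil\log n\rceil$, $\omega=\sqrt{6\log N}/a_2$ and $\Omega=\pi(N+1)$. Apply (a) with
$$g(y)=c\,\phi_a(y)\{\sin\omega y+4\sin\Omega y\}.$$
By (B.7), $Q_{Y_1|D=0}(\tau)$ moves by at least $c/\omega$, which is of order $(\log\log n)^{-1/2}$.

With the noise unchanged, the observed distribution of the untreated would move by
$$\Gamma(y_0)=\int g(y)\Phi\big((y_0-y)/s\big)\,dy.$$
By (B.6), $\Gamma(\pm\infty)=0$ and Mills' inequality,
$$|\Gamma'(y_0)|+(1+|y_0|)|\Gamma(y_0)|\le CN^{-3}\phi_{a_1}(y_0).\tag{B.8}$$
We now cancel $\Gamma$ by means of modification (b).

*Step 2: perturbations that the compliers do not reveal.* Fix points $u_1<\dots<u_N$ in $[-A,A]$. For each integer $j$, we construct a smooth $h_j$, supported inside $(j,j+1)$, such that
$$J_{h_j}(u_i)=0\ \ (i\le N),\qquad\int h_jg=1,\qquad|h_j(y)|+\frac{|h_j'(y)|}{1+|y|}\le\frac{CN^2}{\phi_a(y)}.\tag{B.9}$$

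The set $\{y\in[j,j+1]:|\sin\Omega y|\ge1/2\}$ consists of $N+1$ intervals. On them, $g/\phi_a$ alternates in sign and has modulus at least $c$. Place on these intervals smooth bumps $0\le\vartheta_i\le1$, $i=0,\dots,N$, with $|\vartheta_i'|\le CN$ and $\int\vartheta_i\ge c/N$. The $N$ homogeneous equations in (B.9) have a nonzero solution of the form $h_j=\phi_a^{-1}\sum_ic_i\vartheta_i$.

The function $t\mapsto E[h_j(Y_1)\mid\eta=t]$, computed under the benchmark, is analytic and not identically zero. It integrates to zero against $\phi$ on each of $(u_1,u_2),\dots,(u_N,\infty)$. It therefore has at least $N$ sign changes.

Convolution with a normal density does not increase the number of sign changes (Karlin, 1968, Chapter 5). So the $c_i$ alternate in sign, and $|\int h_jg|\ge c\max_i|c_i|/N$. Normalizing this integral to one gives $\max_i|c_i|\le CN$, and (B.9) follows.

*Step 3: the noise.* Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_j\chi(\cdot-j)=1$. Put
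$$\Gamma_j(y_0)=\Gamma(y_0)\chi(\varrho y_0-j),\qquad\Psi(y_0,y)=-\sum_j\Gamma_j(y_0)h_j(y).$$
Each $\Gamma_j$ satisfies (B.8), and at most one $h_j$ is nonzero at a given $y$. On the support of the $j$th term, $|y-\varrho y_0|\le2$. There, (B.5) gives $\phi_{a_1}(y_0)/\phi_a(y)\le C\phi_s(y_0-y)$. By (B.8) and (B.9),
$$|\Gamma_j'(y_0)h_j(y)|+|\Gamma_j(y_0)h_j'(y)|\le CN^{-1}\phi_s(y_0-y).\tag{B.10}$$
Thus (B.1) holds for large $n$.

*Step 4: the observed law.* At a threshold $t\in[-A,A]$, the two modifications change $\Pr(Y_0\le y_0,\eta>t)$ by
$$\Gamma(y_0)-\sum_j\Gamma_j(y_0)\Big\{J_{h_j}(t)+\int h_jg\Big\}=-\sum_j\Gamma_j(y_0)J_{h_j}(t).$$
By Lemma A.1 and (B.9), $|J_{h_j}(t)|\le\|h_j\|(C/\sqrt N)^N$. At most three terms are nonzero at each $y_0$. By (B.10), the total variation distance is therefore at most
$$(C/\sqrt N)^N\int\sup_{|y-\varrho y_0|\le2}\phi_s(y_0-y)\,dy_0=o(1/n),$$
where the integral is finite because $\varrho<1$.

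The observed quantile thus changes by $o(1/n)$, and $QTE_\tau(0)$ changes by at least $c(\log\log n)^{-1/2}$. ∎
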